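# An exact tableau method for lift-and-project cuts from general two-term disjunctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a disjunction of two linear inequalities, we show that every violated cut from a basic solution of the cut generating linear program can be read, by a closed formula, from a tableau of essentially the same size as the simplex tableau. This removes the nonsingularity hypothesis from the correspondence theorem of Kis. It also gives a pivoting procedure which, started at a vertex violating the disjunction, always reaches an optimal cut. In contrast, it is NP-complete to recognize the cuts of the ordinary simplex tableau, and NP-hard to find the best of them.

**Keywords** Disjunctive programming, Lift-and-project cuts, Intersection cuts, Computational complexity.

## 1 Introduction

We study cutting planes for the disjunctive program

$$(DP)\qquad \min\{cx \mid x\in P,\ \ d^1x\ge d^1_0\ \vee\ d^2x\ge d^2_0\},\qquad P=\{x\in\mathbb R^n\mid \tilde Ax\ge\tilde b\},$$

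where $\tilde A$ has $m+n$ rows and rank $n$. In the usual case the system is $Ax\ge b$, $x\ge0$. A program may have many disjunctions, but cuts are generated from one at a time, so we fix one. Let $P^t=\{x\in P\mid d^tx\ge d^t_0\}$ for $t=1,2$, and let $P_D=\overline{\mathrm{conv}}(P^1\cup P^2)$.

There are two standard sources of valid inequalities for $P_D$. Every basic solution, feasible or not, that violates both terms gives an intersection cut [2], [3], which we call a *tableau cut*. The *lift-and-project cuts* [4] come from the Cut Generating Linear Program (CGLP). For the split disjunction $x_k\le0\vee x_k\ge1$, Balas and Perregaard [6] proved that the two sources agree, and they solved CGLP by pivoting in the simplex tableau.

For other disjunctions the bases of the simplex tableau do not suffice, as Andersen et al. [1] observed. Kis [13] proved that every tableau cut of (DP) comes from a basic solution of CGLP (his Theorem 1). He stated the converse under the hypothesis that the rows of $\tilde A$ selected by the CGLP basis form a nonsingular matrix (his Theorem 2). He also extended the pivoting procedure, and pointed out two limitations. It can stop at a nonoptimal cut, and it needs $O(n^2)$ time to choose a pivot column, against $O(n\log n)$ for splits.

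Later work examined the gap between the two families. Balas and Kis [5] extended the nonsingularity condition to arbitrary disjunctions, and called the cuts satisfying it *regular*. Balas and Serra [7] test regularity with a mixed-integer program. Conforti and Del Pia [11] proved that relaxations with at most $n(h-1)$ rows determine the hull of a disjunction of $h$ inequalities. For $h=2$ this means $n$ rows, but these need not define a basis.

**Main results.** We replace the right-hand-side column of the simplex tableau by the sum of the violations of the two terms. This takes a single pivot, and we call the result the *projective tableau*.

- We prove an exact correspondence between the projective tableau and the feasible bases of CGLP that give both terms a positive multiplier (Theorem 1). These include all bases giving a violated cut. No regularity hypothesis is needed.
- The sign of one entry tells whether a basis of the projective tableau yields a tableau cut (Theorem 2). This contains Theorem 1 of [13]. It also shows that Theorem 2 of [13] needs a sign condition in addition to nonsingularity (Example 1).
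- Started at a vertex violating both terms, pivoting in the projective tableau always solves CGLP to optimality (Theorem 3). A pivot column is chosen in $O(n\log n)$ time, and the same bound is attained for the procedure of [13] (Corollary 3).
- Recognizing tableau cuts and recognizing regular cuts are both NP-complete, already for one complementarity constraint on a polytope. The largest normalized violation of a tableau cut is NP-hard to approximate within $2^{n^c}$, for every fixed $c>0$ (Theorem 4).

Homogenization is a classical device, and our formulas reduce to those of [6] for splits. The new point in Sections 3 and 4 is that one particular homogenization turns the disjunction into a split while preserving CGLP, including its normalization.

**Organization.** Section 2 recalls the two families of cuts. Section 3 proves the correspondence, and Section 4 develops the pivoting procedure. Section 5 contains the complexity results.

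**Notation and terminology.** The rows of $\tilde A$ are indexed by $M=\{1,\dots,m+n\}$. The trivial row $0x\ge-1$ may be among them. We work in the $(n+1)$-dimensional vector space $\mathcal A$ of affine functions on $\mathbb R^n$, and put

$$s_i=\tilde A_ix-\tilde b_i\quad(i\in M),\qquad g_t=d^t_0-d^tx\quad(t=1,2),\qquad \varphi=g_1+g_2 .$$

The disjunction now reads $g_1\le0\vee g_2\le0$. The point to be cut off is $\hat x\in P$, and it violates both terms. A hat denotes evaluation at $\hat x$, so $\hat s_i\ge0$ and $\hat g_1,\hat g_2>0$.

We assume that $\varphi$ and the $s_i$ span $\mathcal A$. This is automatic if $\hat x$ is a vertex of $P$, as in [13], or if the trivial row is present. We write $us=\sum_iu_is_i$ and $a^\pm=\max\{\pm a,0\}$. Inequalities that differ by a positive factor are identified. Running times in Section 4 count arithmetic operations and comparisons.

## 2 Preliminaries

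### 2.1 Cuts from the simplex tableau

A *cobasis* is a set $N\subseteq M$ of size $n$ such that $\tilde A_N$ is nonsingular. Equivalently, the functions $s_j$, $j\in N$, and the constant $1$ form a basis of $\mathcal A$. The basic solution $x(N)$ is the common zero of these $s_j$; it need not lie in $P$. The tableau rows of the two terms are

$$g_t+\sum_{j\in N}c_{tj}s_j=\bar g_t,\qquad \bar g_t=g_t(x(N)),\quad t=1,2. \tag{1}$$

If $\bar g_1,\bar g_2>0$, then $N$ *yields the tableau cut*

$$\sum_{j\in N}\max\{c_{1j}\bar g_2,\ c_{2j}\bar g_1\}\,s_j\ \ge\ \bar g_1\bar g_2 . \tag{2}$$

This is formula (16) of [13].

### 2.2 Lift-and-project cuts

Let $C\in\mathcal A$. A *certificate* of the inequality $C\ge0$ is a nonnegative vector $(u,v,u_0,v_0)$ with

$$C=us-u_0g_1=vs-v_0g_2 . \tag{3}$$

An inequality with a certificate is valid for $P^1$ and $P^2$, and hence for $P_D$. The cut generating linear program, system (23) of [13], is

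$$(CGLP)\qquad\begin{aligned}\min\ \ &u\hat s-u_0\hat g_1\\ \text{s.t.}\ \ &(u-v)s-u_0g_1+v_0g_2=0,\\ &\textstyle\sum_{i\in M}(u_i+v_i)+u_0+v_0=1,\\ &u,v,u_0,v_0\ge0.\end{aligned}$$

The first constraint is an identity in $\mathcal A$, so it stands for $n+1$ equations. By our spanning assumption, the $n+2$ equations of CGLP are linearly independent. The feasible region is bounded. Evaluating (3) at $\hat x$ shows that every solution of negative value has $u_0,v_0>0$.

We call a cut *regular* if it has a certificate for which the rows $\tilde A_i$ with $u_i+v_i>0$ are linearly independent. This is the property tested in [7], where such certificates are called extended regular. In [5] the certificate must also be basic.

## 3 Correspondence between the projective tableau and lift-and-project cuts

**Definition 1** *A set $N\subseteq M$ of size $n$ is a* projective cobasis *if the functions $s_j$, $j\in N$, and $\varphi$ form a basis of $\mathcal A$. With $B=M\setminus N$, its* projective tableau *consists of the unique identities*

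$$g_1+\sum_{j\in N}r_js_j=f\varphi, \tag{4}$$

$$s_i+\sum_{j\in N}\bar a_{ij}s_j=\bar a_{i0}\varphi,\quad i\in B, \tag{5}$$

$$1+\sum_{j\in N}h_js_j=h_0\varphi . \tag{6}$$

*We set $r_i=0$ for $i\in B$. We call $N$* admissible *if $0<f<1$. A partition $N=M_1\cup M_2$ is* compatible *if $r_j\le0$ on $M_1$ and $r_j\ge0$ on $M_2$.*

To interpret this, replace the constant $1$ by a variable $x_0$, so that all functions become linear on $\mathbb R^{n+1}$. The ordinary tableau describes the hyperplane $x_0=1$, and the projective tableau describes the hyperplane $\varphi=1$. On the latter, the disjunction is the split $g_1\le0\vee g_1\ge1$.

Every cobasis $N$ with $\bar g_1+\bar g_2\ne0$ is a projective cobasis, because adding the two rows (1) gives

$$1=\frac{\varphi+\sum_{j\in N}(c_{1j}+c_{2j})s_j}{\bar g_1+\bar g_2}. \tag{7}$$

Substituting (7) for the constant turns a row of the ordinary tableau into a row of the projective tableau in $O(n)$ time.

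For any projective cobasis $N$, define

$$C_N=r^-s-(1-f)g_1=r^+s-fg_2,\qquad \theta(N)=1+\sum_{j\in N}|r_j|,\qquad \sigma(N)=\frac{C_N(\hat x)}{\theta(N)} . \tag{8}$$

The two expressions for $C_N$ agree by (4). Evaluating them at $\hat x$ shows that $\sigma(N)<0$ forces $N$ to be admissible. We call $-\sigma(N)$ the *normalized violation*.

**Lemma 1** *Let $N$ be a projective cobasis. Let $(u,v,u_0,v_0)$ be a certificate with $u_0,v_0>0$, such that the supports of $u$ and $v$ are disjoint subsets of $N$. Then $N$ is admissible, and*
$$(u,v,u_0,v_0)=(u_0+v_0)\,(r^-,r^+,1-f,f).$$

**Proof** Scale so that $u_0+v_0=1$. Substituting $g_2=\varphi-g_1$ into (3) gives $g_1+(v-u)s=v_0\varphi$. Since (4) is unique, $r=v-u$ and $f=v_0$. The supports are disjoint, so $u=r^-$ and $v=r^+$. □

**Theorem 1** *The variables $(u_{M_1},v_{M_2},u_0,v_0)$ form a feasible basis of CGLP whose basic solution has $u_0,v_0>0$ if and only if $(M_1,M_2)$ is a compatible partition of an admissible projective cobasis $N$. In that case the basic solution is $(r^-,r^+,1-f,f)/\theta(N)$, its value is $\sigma(N)$, and its cut is $C_N\ge0$, that is,*

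$$\sum_{j\in N}\max\{(1-f)r_j,\ -fr_j\}\,s_j\ \ge\ f(1-f)\,(g_1+g_2). \tag{9}$$

*In particular, every basic feasible solution of negative value has this form.*

**Proof** On either side of the equivalence, $|M_1|+|M_2|=n$. Let $K$ be the space of real vectors $(u_{M_1},v_{M_2},u_0,v_0)$ satisfying the $n+1$ homogeneous equations of CGLP. Let $K_0$ be the subspace of $K$ on which $u_0+v_0=0$. Its members are described by

$$\sum_{j\in M_1}u_js_j-\sum_{j\in M_2}v_js_j+v_0\varphi=0,\qquad u_0=-v_0.$$

Hence $K_0=\{0\}$ if and only if $M_1$ and $M_2$ are disjoint and $N=M_1\cup M_2$ is a projective cobasis.

Suppose the variables form a feasible basis with $u_0,v_0>0$. The basis matrix is nonsingular, so $K$ is the line spanned by the basic solution. That solution has $u_0+v_0>0$, so $K_0=\{0\}$. Thus $(M_1,M_2)$ partitions a projective cobasis $N$. By Lemma 1, $N$ is admissible and the partition is compatible.

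Conversely, take a compatible partition of an admissible $N$. By (8), the vector $(r^-,r^+,1-f,f)/\theta(N)$ is feasible for CGLP, has value $\sigma(N)$, and uses only the listed variables. Since $K_0=\{0\}$, the space $K$ has dimension at most one, so this vector spans it. The normalization row does not vanish on this vector. Therefore the $n+2$ columns are linearly independent, and they form a feasible basis.

Finally, substituting (4) for $g_1$ in (8) gives

$$C_N=\sum_{j\in N}\big(r_j^-+(1-f)r_j\big)s_j-f(1-f)\varphi,$$

which proves (9). □

Next we locate the tableau cuts among the cuts (9).

**Theorem 2** *A set $N$ is a cobasis yielding a tableau cut if and only if it is an admissible projective cobasis with $h_0>0$. In that case (2) and (9) are the same cut. If $N$ is admissible and $h_0=0$, then $\tilde A_N$ is singular. If $N$ is admissible and $h_0<0$, then $\tilde A_N$ is nonsingular, but $x(N)$ satisfies both terms strictly.*

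**Proof** By (6), a projective cobasis is a cobasis if and only if $h_0\ne0$. In that case, evaluating (4) and (6) at $x(N)$ gives

$$\bar g_1=f/h_0,\qquad \bar g_2=(1-f)/h_0. \tag{10}$$

A cobasis with $\bar g_1,\bar g_2>0$ is projective by (7). Together with (10), this proves everything except the equality of the cuts.

Let $N$ yield a tableau cut. Multiply the two rows (1) by $1-f$ and $-f$, and add them. The constants cancel by (10), and $(1-f)g_1-fg_2=g_1-f\varphi$. Hence $r_j=(1-f)c_{1j}-fc_{2j}$. Substituting (1) for $g_1$ in (8) gives

$$C_N=\sum_{j\in N}\max\{(1-f)c_{1j},\ fc_{2j}\}s_j-(1-f)\bar g_1 .$$

By (10), $C_N\ge0$ is inequality (2) multiplied by $h_0>0$. □

For a split, $\varphi$ is a positive constant, so $h_0>0$ always holds, and we recover the correspondence of [6]. The counterexample in [13] has $h_0=0$. The case $h_0<0$ occurs as well.

**Example 1** Take $g_1=x_1$, $g_2=x_2$, the rows

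$$s_1=x_1,\quad s_2=x_2,\quad s_3=1+2x_1-x_2,\quad s_4=1-x_1+2x_2,\quad s_5=4-x_1-x_2,$$

and the vertex $\hat x=(1,3)$. For $N=\{3,4\}$, rows (4) and (6) are

$$g_1-\tfrac16s_3+\tfrac16s_4=\tfrac12\varphi,\qquad 1-\tfrac12s_3-\tfrac12s_4=-\tfrac12\varphi .$$

Theorem 1 gives a basic solution of value $-3/8$ with the cut $x_1+x_2\le1$. The matrix $\tilde A_N$ is nonsingular, but $x(N)=(-1,-1)$ satisfies both terms.

The only basic solutions violating both terms are $(1,3)$ and $(3,1)$. Their tableau cuts are $x_1+4x_2\le4$ and $4x_1+x_2\le4$. The point $(4/5,4/5)\in P$ satisfies both, so $x_1+x_2\le1$ is not even implied by the tableau cuts on $P$. Thus Theorem 2 of [13] needs the further hypothesis that $x(N)$ violates both terms. The same applies to Theorem 10 of [5], as quoted in [7, Theorem 1].

**Corollary 1** *Suppose $P^1$ and $P^2$ are nonempty and the trivial row is present. Then $P_D$ is the set of points of $P$ that satisfy (9) for all admissible projective cobases.*

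**Proof** These cuts have certificates, so they are valid. Let $\hat x\in P\setminus P_D$. Then $\hat x$ violates both terms, and it violates some inequality valid for $P_D$. By Farkas' lemma, applied to $P^1$ and $P^2$, this inequality has a certificate; the trivial row absorbs any slack in the constant term. Hence CGLP has a basic solution of negative value. By Theorem 1, $\hat x$ violates a cut (9). □

The same formula covers terms with several inequalities. Suppose term $t$ is a finite nonempty system $g_{tk}\le0$, $k\in K_t$, and define $P^t$ and $P_D$ accordingly. Let

$$Q=\{(x,z_1,z_2)\mid x\in P,\ z_t\ge g_{tk}(x)\text{ for }k\in K_t,\ t=1,2\}.$$

**Corollary 2** *In this setting, suppose $P^1$ and $P^2$ are nonempty and the trivial row is present. Form the cuts (9) for $Q$ and the disjunction $z_1\le0\vee z_2\le0$. Those in which $z_1$ and $z_2$ have coefficient zero, together with the rows of $P$, describe $P_D$.*

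**Proof** Corollary 1 describes $Q_D$ by finitely many inequalities. Since $Q^t$ projects onto $P^t$, and projections of polyhedra are closed, $Q_D$ projects onto $P_D$. Increasing $z_2$ is a recession direction of $Q^1$, and increasing $z_1$ is one of $Q^2$. So both variables have nonnegative coefficients in every inequality valid for $Q_D$. For fixed $x$, each inequality with a positive coefficient of $z_1$ or $z_2$ holds once $z_1$ and $z_2$ are large. The remaining inequalities therefore describe the projection. □

## 4 Computations in the projective tableau

We follow the plan of [6] and [13]: reduced costs select a row, and a line search selects a column. Throughout this section, $N$ is a projective cobasis with $\sigma=\sigma(N)<0$, and $(M_1,M_2)$ is a compatible partition. If $\hat x$ is a vertex, any cobasis defining it can serve as the start. Indeed, it is admissible by Theorem 2, and $C_N(\hat x)=-(1-f)\hat g_1<0$.

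### 4.1 Reduced costs

Define

$$y_j=\hat s_j-\sigma\ \ (j\in M_1),\qquad y_j=\sigma\ \ (j\in M_2),\qquad y_i=\bar a_{i0}\hat g_1-\sum_{j\in N}\bar a_{ij}y_j\ \ (i\in B). \tag{11}$$

**Lemma 2** *In the basis $(u_{M_1},v_{M_2},u_0,v_0)$, the reduced costs are*
$$rc_{u_i}=\hat s_i-\sigma-y_i,\qquad rc_{v_i}=y_i-\sigma,\qquad i\in M.$$
*They are nonnegative for $i\in N$. For each $i\in B$, at most one of the two is negative.*

**Proof** Let $y$ be the linear functional on $\mathcal A$ with $y(s_j)=y_j$ for $j\in N$ and $y(\varphi)=\hat g_1$. By (5), $y(s_i)=y_i$ for all $i\in M$. By (4), (8) and compatibility,

$$y(g_1)=f\hat g_1+r^-\hat s-\sigma\,(\theta(N)-1)=\hat g_1+\sigma .$$

Hence $y(g_2)=-\sigma$. Use $y$ as the dual multiplier of the identity in CGLP, and $\sigma$ as that of the normalization. The reduced costs of $u_0$ and $v_0$ are $-\hat g_1+y(g_1)-\sigma=0$ and $-y(g_2)-\sigma=0$. Those of $u_i$ and $v_i$ are as stated, and they vanish on $u_{M_1}$ and $v_{M_2}$. So $(y,\sigma)$ is the dual solution of the basis.

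The last two claims follow from $rc_{u_i}+rc_{v_i}=\hat s_i-2\sigma>0$, an identity also found in [13, Lemma 5]. □

For splits, the conditions $\sigma\le y_i\le\hat s_i-\sigma$ are closely related to the membership LP of Bonami [9].

### 4.2 Choice of the pivot column

Fix $i\in B$. For $\ell\in N$, the set $N_\ell=(N\setminus\{\ell\})\cup\{i\}$ is a projective cobasis if and only if $\bar a_{i\ell}\ne0$.

**Lemma 3** *The values of $\sigma$, $f$ and $h_0$ for all projective cobases $N_\ell$ can be computed in $O(n\log n)$ total time.*

**Proof** Row (4) of $N_\ell$ is obtained by adding $\gamma_\ell=-r_\ell/\bar a_{i\ell}$ times row $i$ to row (4) of $N$. So the new value of $f$ is $f+\gamma_\ell\bar a_{i0}$. Likewise, the new value of $h_0$ is $h_0-h_\ell\bar a_{i0}/\bar a_{i\ell}$. By (8), $\sigma(N_\ell)$ is the value at $\gamma=\gamma_\ell$ of

$$\frac{\gamma^+\hat s_i+\sum_{j\in N}(r_j+\gamma\bar a_{ij})^+\hat s_j-(f+\gamma\bar a_{i0})\hat g_2}{1+|\gamma|+\sum_{j\in N}|r_j+\gamma\bar a_{ij}|}.$$

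The numerator and denominator are continuous and piecewise linear, with breakpoints among $0$ and the $\gamma_j$. As in the split case, sort the breakpoints and compute both linear expressions to the left of the first one. Then sweep to the right. Each summand changes its expression at most once, and each change costs $O(1)$. □

This also improves the $O(n^2)$ bound in Section 4.2 of [13].

**Corollary 3** *Let $N$ yield a tableau cut violated by $\hat x$, and let $i\in B$. From the ordinary tableau, one can find in $O(n\log n)$ time all pivots in row $i$ that yield tableau cuts, together with their normalized violations.*

**Proof** Use (7) to compute rows (4), (6) and row $i$ of (5) in $O(n)$ time, and apply Lemma 3. By Theorem 2, the required pivots are those whose new values satisfy $0<f<1$ and $h_0>0$. □

### 4.3 Termination at an optimal cut

**Algorithm 1** Cut generation in the projective tableau

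*Input:* the projective tableau of a set $N$ with $\sigma(N)<0$, and a compatible partition.

1. Compute $\sigma=\sigma(N)$ and the numbers (11).
2. If $\sigma\le y_i\le\hat s_i-\sigma$ for all $i\in B$, return the cut (9).
3. Let $i\in B$ be the smallest index for which this fails. Put $\delta=1$ if $y_i<\sigma$, and $\delta=-1$ otherwise.
4. Compute $\sigma(N_\ell)$ for all $\ell\in N$ with $\bar a_{i\ell}\ne0$. If some value is below $\sigma$, pivot on $(i,\ell)$ for a minimizing $\ell$, choose any compatible partition, and go to step 1.
5. Otherwise, let $\ell$ be the smallest element of
$$L=\{j\in M_1\mid r_j=0,\ \delta\bar a_{ij}>0\}\cup\{j\in M_2\mid r_j=0,\ \delta\bar a_{ij}<0\}.$$
Pivot on $(i,\ell)$ and remove $\ell$ from its part. Add $i$ to $M_2$ if $\delta=1$, and to $M_1$ otherwise. Go to step 1.

**Theorem 3** *From any projective cobasis with $\sigma(N)<0$, and in particular from a cobasis defining a vertex $\hat x$, Algorithm 1 reaches an optimal solution of CGLP after finitely many pivots. An iteration takes $O(mn+n\log n)$ time, of which $O(n\log n)$ is spent on choosing the column.*

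**Proof** If the algorithm stops, its solution is optimal by Lemma 2. The time bounds follow from (11) and Lemma 3.

We show that step 5 is well defined, and that it is a simplex pivot in CGLP under Bland's rule, with the variables ordered $u_0,v_0,u_1,v_1,u_2,\dots$. By Lemma 2, the first variable with negative reduced cost is $v_i$ if $\delta=1$, and $u_i$ if $\delta=-1$. For small $\gamma$ of sign $\delta$, give this variable the value $|\gamma|$, and put

$$u_j=-(r_j+\gamma\bar a_{ij})\ \ (j\in M_1),\qquad v_j=r_j+\gamma\bar a_{ij}\ \ (j\in M_2),\qquad v_0=f+\gamma\bar a_{i0},\quad u_0=1-v_0 .$$

Divide these values by their sum, which is positive for small $\gamma$. By (4) and (5), the resulting vector satisfies the equations of CGLP. It uses only the basic variables and the entering one, so it moves in the simplex direction. Hence the basic variables that become negative immediately are exactly those indexed by $L$.

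Suppose $L$ is empty. Then the simplex pivot is nondegenerate, and it leads to a feasible basis of value below $\sigma<0$. In that basis $u_0,v_0>0$, so by Theorem 1 it belongs to some $N_\ell$ with $\sigma(N_\ell)<\sigma$. But then step 4 would have pivoted. So $L\ne\emptyset$ in step 5, and that step performs Bland's degenerate pivot. The new partition is compatible by Theorem 1.

Step 4 strictly decreases $\sigma$, and step 5 leaves it unchanged. There are finitely many projective cobases, so step 4 pivots only finitely often. Every run of consecutive pivots in step 5 is finite, because Bland's rule does not cycle [8]. □

**Example 2** In Example 1 of [13], we have $g_1=x_1+10x_2-1$, $g_2=1-x_1+10x_2$ and $\hat x=(0,2)$. The relevant rows are $s_1=x_1$, $s_2=2-x_1$ and $s_4=2-x_2$. The procedure of [13] stops at $N=\{1,4\}$, where $\sigma=-3.99$. The projective tableau of $N$ contains

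$$g_1-s_1+\tfrac12s_4=\tfrac{19}{40}\varphi,\qquad s_2+s_1-s_4=\tfrac1{20}\varphi .$$

Lemma 2 gives $rc_{v_2}=-3.04$. The entry in row $2$ and column $4$ is zero in the ordinary tableau, but here it is $-1$. Pivoting on it gives $g_1-\frac12s_1+\frac12s_2=\frac12\varphi$. Now (9) is the optimal cut $x_2\le1/10$, with $\sigma=-4.75$.

## 5 The complexity of cut generation in the ordinary tableau

Theorem 2 tests one given cobasis. A cut may have many certificates, however, and we now show that searching among the cobases with $h_0>0$ is hard. Let $T$ be the set of points of $P$ that satisfy all tableau cuts.

**Theorem 4** *The following hold for rational data, even if $P$ is a full-dimensional polytope $\{x\mid Ax\ge b,\ x\ge0\}$ and the disjunction is $x_1\le0\vee x_2\le0$.*

*(a) It is NP-complete to decide whether a given inequality is a tableau cut, and NP-complete to decide whether it is regular. Both problems stay hard if the inequality defines a facet of $P_D$ and is the only optimal cut of CGLP at a given vertex.*

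*(b) It is NP-complete to decide whether a given point of $P$ violates some tableau cut. It is NP-hard to decide whether $T=P_D$.*

*(c) Fix $c>0$. Given a vertex violating both terms, it is NP-hard to find a cobasis yielding a tableau cut whose normalized violation is at least $2^{-n^c}$ times the largest among all such cobases.*

We reduce from SUBSET SUM [12]: given positive integers $a_0,a_1,\dots,a_k$ with $a_0<\sum_{i=1}^ka_i$, is there a set $I\subseteq\{1,\dots,k\}$ with $\sum_{i\in I}a_i=a_0$? The idea of encoding subsets by bases is familiar from the hardness of testing degeneracy [10]. We combine it with a perturbation of the two parallel rows in the example of [13].

### 5.1 The construction

There are $n=k+3$ variables $(x_1,x_2,t,z_1,\dots,z_k)$, and $g_1=x_1$, $g_2=x_2$. Put

$$e=\sum_{i=1}^kz_i-(a_0-\tfrac12)t .$$

We name the rows of $P$ by their slack functions. They are $x_1$, $x_2$, and

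$$p_i=kz_i,\qquad q_i=k(z_i-a_it)\qquad(i=1,\dots,k),$$

$$\rho=x_1+t-e,\qquad \xi_1=1+x_1-x_2,\qquad \xi_2=1-x_1+x_2+e,\qquad \omega=\varepsilon(2-x_1).$$

Taking $x_1,x_2,p_1,\dots,p_k,q_1$ as coordinates puts the system in the form $Ax\ge b$, $x\ge0$. This change affects neither the cobases nor CGLP.

To choose $\varepsilon$, double the coefficients of $\varphi$, of $2-x_1$, and of all rows other than $\omega$. The results are integers. Let $\Lambda$ be their largest absolute value. For an integer parameter $R\ge1$, put

$$\Delta=(n+1)!\,\Lambda^{n+1},\qquad \varepsilon=\frac1{5R\Delta}.$$

The instance has size polynomial in $\log R$ and the size of the input. Cramer's rule, applied to (4), gives the following fact.

(∗) For each projective cobasis, the numbers $f$, $\varepsilon r_\omega$ and $r_j$ ($j\ne\omega$) are fractions with a common denominator of at most $\Delta$.

We will repeatedly use identities of the form

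$$\sum_{i=1}^k(w_ip_i+w_i'q_i)+\lambda\rho=e+\lambda x_1 . \tag{12}$$

By comparing coefficients, (12) holds if and only if

$$k(w_i+w_i')=1+\lambda\ \ (i=1,\dots,k),\qquad k\sum_{i=1}^ka_iw_i'=(1+\lambda)a_0+\frac{\lambda-1}2 . \tag{13}$$

Finally, let $\mathbb 1\in\mathbb R^k$ be the all-ones vector, and define

$$F_1=1-x_1-x_2+e,\qquad F_2=2-x_1-2x_2,$$

$$\hat x=(2,3,0,0),\qquad x'=(0,1,0,0),\qquad x''=(\tfrac32,0,0,\tfrac1{2k}\mathbb 1),\qquad x^\circ=\tfrac12(x'+x'').$$

**Lemma 4** *$P$ is a full-dimensional polytope with vertex $\hat x$, and $P_D=\{x\in P\mid F_1\ge0,\ F_2\ge0\}$. The inequality $F_2\ge0$ is a tableau cut. The inequality $F_1\ge0$ defines a facet of $P_D$, and every affine function that is nonnegative on $P_D$ and zero at $x^\circ$ is a nonnegative multiple of $F_1$.*

**Proof** Both $e$ and $e-t$ have the form $\frac1k\sum_i((1-\mu)p_i+\mu q_i)$, with

$$\mu=\frac{a_0\mp\frac12}{\sum_{i=1}^ka_i}\in(0,1).$$

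The row $\rho$ says $e-t\le x_1$. Since $x_1\le2$ and $x_2\le3$ on $P$, it follows that $P$ is bounded. It also follows that $x_1=0$ forces $t=0$ and $z=0$.

Thus $P^1$ is the segment from the origin to $x'$. The set $P^2$ contains the origin, and is given by

$$x_2=0,\qquad p_i,q_i,\rho,x_1\ge0,\qquad x_1\le1+e,\qquad x_1\le2 .$$

So $P_D$ is the pyramid with base $P^2$ and apex $x'$. Its section at height $x_2\in[0,1]$ is the base scaled by $1-x_2$. This gives the stated description.

At $x^\circ$ we have $F_1=0$, while $F_2$ and all rows of $P$ are positive. Hence $P_D$ coincides near $x^\circ$ with the halfspace $F_1\ge0$. This proves full dimensionality and the claims about $F_1$.

The set $\{p_1,\dots,p_k,q_1,\xi_1,\omega\}$ is a cobasis with basic solution $\hat x\in P$. Since $F_2=2\xi_1-3x_1=\omega/\varepsilon-2x_2$, Lemma 1 and Theorem 2 show that its tableau cut is $F_2\ge0$. □

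**Lemma 5** *Let $N$ be an admissible projective cobasis.*

*(i) If $r_\omega\ne0$, then $\sigma(N)>-2/(5R)$.*

*(ii) If $r_\omega=0$, then the vector $w=-2r/f$ has $w_{x_1}=w_{x_2}=0$, $w_{\xi_1}=1$ and $w_{\xi_2}=-1$. Moreover, $w_i=w_{p_i}$, $w_i'=w_{q_i}$ and $\lambda=w_\rho$ satisfy (12), and $(w^+,w^-,2+\lambda,2)$ is a positive multiple of the basic solution of $N$.*

**Proof** (i) By (∗), $\theta(N)>|r_\omega|\ge1/(\varepsilon\Delta)=5R$. By (8), $C_N(\hat x)\ge-(1-f)\hat g_1>-2$.

(ii) The rows $x_1$ and $x_2$ are not in $N$, since they would force $f=0$ and $f=1$, respectively. Row (4) gives $ws=u_0x_1-2x_2$, where $u_0=2(1-f)/f$. The constant terms give $w_{\xi_1}+w_{\xi_2}=0$, and the coefficients of $x_2$ give $w_{\xi_2}-w_{\xi_1}=-2$. Since $\xi_1-\xi_2=2x_1-2x_2-e$, what remains is

$$\sum_i(w_ip_i+w_i'q_i)+\lambda\rho=e+(u_0-2)x_1 .$$

The coefficients of $x_1$ give $u_0=2+\lambda$. □

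**Lemma 6** *The optimal value of CGLP at $\hat x$ is $-4/7$, and every optimal solution gives the cut $F_1\ge0$.*

**Proof** We have $F_1=\xi_1+e-2x_1=\xi_2-2x_2$. By the proof of Lemma 4, $e$ is a convex combination of the $p_i$ and $q_i$. So $F_1\ge0$ has a certificate whose entries sum to $7$. Since $F_1(\hat x)=-4$, the optimal value is at most $-4/7$.

Take an optimal basic solution. By Theorem 1 and Lemma 5(i), it is as described in Lemma 5(ii). At $\hat x$ we have $p_i=q_i=0$ and $\rho=\xi_2=2$. Evaluating $w^-s-2x_2$ there, we find that the solution has value

$$\frac{-4+2\lambda^-}{6+\lambda+|\lambda|+W},\qquad W=\sum_i(|w_i|+|w_i'|).$$

Here $\lambda>-2$, and $W\ge1+\lambda$ by (13).

If $\lambda<0$, the value is at least $-(4+2\lambda)/(7+\lambda)>-4/7$. If $\lambda\ge0$, it is at least $-4/(7+3\lambda)$. So optimality requires $\lambda=0$ and $W=1$, and the value is $-4/7$. By (13), all $w_i$ and $w_i'$ are then nonnegative. The cut is therefore $\xi_2-2x_2=F_1\ge0$. Every optimal solution is a convex combination of optimal basic ones, so it gives the same cut. □

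### 5.2 The reduction

**Lemma 7** *The following are equivalent.*

1. *The SUBSET SUM instance has a solution.*
2. *$F_1\ge0$ is a tableau cut.*
3. *$F_1\ge0$ is regular.*
4. *Some cobasis yielding a tableau cut has $r_\omega=0$.*

*If they hold, some cobasis $N$ yields the tableau cut $F_1\ge0$ and has $\sigma(N)=-2/5$.*

**Proof** Let $I$ solve the instance, and put

$$N=\{q_i\mid i\in I\}\cup\{p_i\mid i\notin I\}\cup\{\rho,\xi_1,\xi_2\}.$$

Set these $n$ functions to zero. The first $k$ equations determine $z$ from $t$ and give $e=t/2$. Since $\xi_1+\xi_2=2+e$, we get $e=-2$ and $t=-4$. Then $x_1=2$ and $x_2=3$. The solution is unique and violates both terms, so $N$ yields a tableau cut.

Take $\lambda=1$, $w_i'=2/k$ for $i\in I$, $w_i=2/k$ for $i\notin I$, and all other $w_i,w_i'$ zero. These satisfy (13). Hence

$$F_1=\xi_1+\sum_i(w_ip_i+w_i'q_i)+\rho-3x_1=\xi_2-2x_2 .$$

The entries of this certificate sum to $10$. By Lemma 1 and Theorem 2, the tableau cut of $N$ is $F_1\ge0$, with $r_\omega=0$ and $\sigma(N)=-2/5$. So 1 implies 2, 4 and the last claim. Also, 2 implies 3 by Theorems 1 and 2.

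We next show that each of 3 and 4 implies the following statement.

(†) There are an identity (12) and a cobasis $N$ containing $\xi_1$, $\xi_2$ and every row with a nonzero coefficient on the left of (12), such that $\lambda\ge0$ or $\bar g_1>0$.

Under 4, this is Lemma 5(ii). Under 3, take a certificate of $F_1\ge0$ whose rows are linearly independent, and extend these rows to a cobasis $N$.

At $x''$ we have $F_1=x_2=0$, and all rows except $\xi_2$ and $x_2$ are positive. So the identity $F_1=vs-v_0x_2$ shows that $v$ is supported on these two rows. The constant terms give $v_{\xi_2}=1$.

At $x'$ we have $F_1=x_1=0$, while $\xi_2$, $\omega$ and $x_2$ are positive. So the identity $F_1=us-u_0x_1$ shows that $u$ vanishes on these three rows. The constant terms give $u_{\xi_1}=1$. Since $F_1-\xi_1=e-2x_1$, the function $\sum_i(u_{p_i}p_i+u_{q_i}q_i)+u_\rho\rho$ equals $e$ plus a multiple of $x_1$. The multiple must be $u_\rho x_1$. This proves (†) with $\lambda=u_\rho\ge0$.

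It remains to derive 1 from (†). At $x(N)$ we have $\xi_1=\xi_2=0$, so $e=-2$. Evaluating (12) there gives $\lambda\bar g_1=2$, and hence $\lambda>0$. By (13), at least one of $w_i,w_i'$ is nonzero for each $i$. The rows $\rho,\xi_1,\xi_2$ occupy three of the $k+3$ places of $N$, so exactly one is nonzero.

Let $I=\{i\mid w_i'\ne0\}$. Then $kw_i'=1+\lambda$ for $i\in I$, and (13) gives

$$\sum_{i\in I}a_i-a_0=\frac{\lambda-1}{2(\lambda+1)}\in\left(-\tfrac12,\tfrac12\right).$$

The left side is an integer, so it is zero. □

**Proof of Theorem 4** The three problems claimed to be NP-complete are in NP, with a cobasis as the witness. For regularity, the verifier solves a linear program to find a certificate supported on that cobasis.

(a) Take $R=1$, and apply Lemmas 4, 6 and 7 to the inequality $F_1\ge0$.

(b) Take $R=1$, $\eta=1/(1+16k\Delta)$, and $\tilde x=(1-\eta)x^\circ+\eta\hat x\in P$. Then $F_1(\tilde x)=-4\eta<0$, so $\tilde x\notin P_D$.

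If the instance has a solution, then $F_1\ge0$ and $F_2\ge0$ are both tableau cuts. Hence $T=P_D$, and $\tilde x\notin T$.

Otherwise, let $N$ yield a tableau cut. The function $C_N$ is nonzero, and by Lemma 7 it is not a positive multiple of $F_1$. So $C_N(x^\circ)>0$ by Lemma 4. By (∗), the coefficients of $C_N$ have a common denominator of at most $2\Delta$. Since $4kx^\circ$ is integral, $C_N(x^\circ)\ge1/(8k\Delta)$. Together with $C_N(\hat x)>-2$, this gives

$$C_N(\tilde x)>\frac{1-\eta}{8k\Delta}-2\eta=0 .$$

Hence $\tilde x\in T$, and $T\ne P_D$.

(c) Take $R=2^{\lceil n^c\rceil}$, which has polynomial encoding length. If the instance has a solution, the largest normalized violation is at least $2/5$ by Lemma 7. The required cobasis then has normalized violation at least $2/(5R)$. If it has no solution, every cobasis yielding a tableau cut has $r_\omega\ne0$ by Lemma 7. Its normalized violation is then below $2/(5R)$ by Lemma 5(i). So the required cobasis decides the instance. □

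The certificate constructed from a solution in Lemma 7 is basic after scaling. Hence the hardness in (a) also holds for the notion of regularity used in [5].

## 6 Final remarks

For a disjunction of two inequalities, the cuts (9) contain the tableau cuts, and the most violated of them is found by linear programming or by Algorithm 1. Adding the single condition $h_0>0$ makes this optimization NP-hard. So, unless $\mathsf P=\mathsf{NP}$, no polynomial-time modification of the procedure of [13] can always find even the best tableau cut.

These results have limits. Theorem 3 gives no polynomial bound on the number of pivots, and we have not tested Algorithm 1 computationally. Our reduction uses large integers, so it does not prove strong NP-hardness. Theorem 4(c) concerns the normalization of CGLP, which depends on how the rows are scaled. Finally, with more than two terms a cut may need more than $n$ rows of $P$ (see [7, Figure 1]), so Theorem 1 does not extend to that case in its present form.
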